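# Viscosity Approximation for Two Accretive Operators without a Common Zero: Exact Conditions on the Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the composite viscosity scheme built from the averaged resolvents $S_{r_n}=(1-\lambda)J^A_{r_n}+\lambda J^B_{r_n}$ of two $m$-accretive operators that need not have a common zero. We assume that the viscosity weights tend to zero and have divergent sum, that $r_n\to r>0$, and that $S_r$ has a fixed point. Divide the indices into consecutive blocks of total viscosity weight about one. For parameters of bounded variation, the scheme converges strongly for all such pairs, in all reflexive strictly convex spaces with a uniformly Gâteaux differentiable norm, if and only if the block sums of $|r_n-r|$ are bounded. In an $L^p$ space of dimension at least two, $1<p<\infty$, bounded variation is not needed, and the exact condition is that the block sums of $|r_n-r|^{\min\{p,2\}}$ tend to zero. When this condition fails, every viscosity contraction admits a pair of operators whose iterates are bounded and do not converge weakly.

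## 1. Introduction and Preliminaries

Throughout, $E$ is a real Banach space and $C\subset E$ is nonempty, closed and convex. We write $F(T)$ for the fixed point set of a mapping $T$, and $\Sigma_C$ for the set of strict contractions of $C$ into itself. When $E$ is smooth, its normalized duality mapping $J$ is single valued and satisfies
$$\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle. \tag{1}$$
For a unit vector $e$ and $w\in E$, put
$$\rho_e(w)=\frac{\|e+w\|+\|e-w\|}{2}-1,\qquad \rho(w)=\sup_{\|e\|=1}\rho_e(w). \tag{2}$$
These functions are even and convex, and $0\le\rho_e(w)\le\rho(w)\le\|w\|$. If the norm is uniformly Gâteaux differentiable, then $\rho(tw)=o(t)$ as $t\to0$ for each $w$, and $J$ is norm-to-weak* uniformly continuous on bounded sets.

An operator $A\subset E\times E$ is *accretive* if
$$\|a-a'\|\le\|a-a'+s(u-u')\|\qquad(u\in Aa,\ u'\in Aa',\ s>0). \tag{3}$$
In a smooth space this is equivalent to $\langle u-u',J(a-a')\rangle\ge0$. It is *$m$-accretive* if also $R(I+sA)=E$ for all $s>0$. Its resolvents are $J_s^A=(I+sA)^{-1}$.

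We call a pair $A,B$ of accretive operators *admissible on $C$* if
$$D(A)\cup D(B)\subset C\subset R(I+sA)\cap R(I+sB)\qquad(s>0).$$
Any two $m$-accretive operators are admissible on $E$. For a fixed $\lambda\in(0,1)$, an admissible pair gives nonexpansive mappings
$$S_s=(1-\lambda)J_s^A+\lambda J_s^B:C\to C. \tag{4}$$

Following work of Halpern [2], Moudafi [3], Xu [4] and Ceng et al. [5], Chen and Fan [1] introduced the scheme
$$\begin{aligned}y_n&=\alpha_nf(x_n)+(1-\alpha_n)S_{r_n}x_n,\\ x_{n+1}&=\beta_nf(y_n)+(1-\beta_n)y_n,\end{aligned} \tag{5}$$
where $f\in\Sigma_C$ and $x_0\in C$. We take $\alpha_n,\beta_n\in[0,1)$ and $r_n>0$, and denote the total viscosity weight by $\gamma_n=1-(1-\alpha_n)(1-\beta_n)$. The relevant conditions are:

- **(C1)** $\gamma_n\to0$ and $\sum\gamma_n=\infty$;
- **(C2)** $r_n\to r>0$;
- **(C3)** $\sum(|\alpha_{n+1}-\alpha_n|+|\beta_{n+1}-\beta_n|+|r_{n+1}-r_n|)<\infty$.

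Under these conditions, with $\sum\alpha_n=\infty$, Chen and Fan obtain strong convergence when $A$ and $B$ have a common zero. Their space is strictly convex and has a uniformly Gâteaux differentiable norm. Their introduction also assumes reflexivity, and we keep that assumption. A common zero makes $F(S_s)$ equal to $A^{-1}0\cap B^{-1}0$ for every $s$, so all steps of (5) aim at the same set.

Without a common zero, the fixed points of $S_s$ serve as generalized solutions, much as least squares solutions do for inconsistent linear equations. For a fixed step in Hilbert space they were studied by Wang and Bauschke [6] and by Bauschke, Wang and Wylie [7]. These generalized solutions depend on $s$, which raises the following question.

*If we assume only that $F(S_r)\ne\emptyset$, for which step sizes $r_n\to r$ does (5) still converge?*

General perturbation arguments, such as those of López, Martín-Márquez and Xu [8], treat $S_{r_n}-S_r$ as an error. They apply when $|r_n-r|$ is summable or is negligible compared with the viscosity weight. Atenas, Bauschke, Dao and Tam [9] handle step-dependent fixed point sets in Hilbert space by inserting a mapping that carries one such set bijectively onto the next; scheme (5) has no such correction. The thresholds in [10] concern vanishing steps and common solutions.

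To state our answer, assume (C1) and divide the nonnegative integers into consecutive blocks $I_0,I_1,\dots$, ending each block as soon as its $\gamma$-sum reaches $1$. Thus
$$1\le\sum_{n\in I_j}\gamma_n<2. \tag{6}$$
Under (C1)–(C3), we prove that (5) converges strongly for all admissible pairs with $F(S_r)\neq\emptyset$, in all reflexive strictly convex spaces with a uniformly Gâteaux differentiable norm, exactly when
$$\sup_j\sum_{n\in I_j}|r_n-r|<\infty \tag{7}$$
(Theorem 10). In a given $L^p$ space of dimension at least two, $1<p<\infty$, condition (C3) can be omitted, and the exact condition is
$$\lim_{j\to\infty}\sum_{n\in I_j}|r_n-r|^{q}=0,\qquad q=\min\{p,2\} \tag{8}$$
(Theorem 11).

Sufficiency rests on a cancellation between the first-order effects of a change of step on the two resolvents. A related cancellation is classical for vanishing steps in Hilbert space; see Passty [11]. For necessity we construct planar operators that turn the remaining error into a drift. Their building blocks are related to Karlovitz's nonexpansive retractions in normed planes [12].

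We first collect four standard tools.

**Lemma 1.** *Assume (C1). Let $0<c\le1$ and let $s_n,a_n\ge0$ satisfy $s_{n+1}\le(1-c\gamma_n)s_n+a_n$ for large $n$. Put $b_j=\sum_{n\in I_j}a_n$. If $\{b_j\}$ is bounded, so is $\{s_n\}$. If $b_j\to0$, then $s_n\to0$.*

*Proof.* Let $n_j=\min I_j$. For large $j$, we have $s_{n_{j+1}}\le \exp(-c)s_{n_j}+b_j$ by (6), and $s_n\le s_{n_j}+b_j$ for $n\in I_j$. Both assertions follow. □

Note that $b_j\to0$ if $\sum a_n<\infty$ or $a_n=o(\gamma_n)$.

**Lemma 2.** *Let $J_s$ be the resolvent of either member of an admissible pair. For $x,y\in C$ and $r,s>0$,*
$$\|J_sy-J_rx\|\le\Big\|y-x-\frac{s-r}{r}(x-J_rx)\Big\|, \tag{9}$$
$$\|J_ry-J_rx\|\le\tfrac12\|(y-x)+(J_ry-J_rx)\|. \tag{10}$$

*Proof.* The pair $(J_rx,(x-J_rx)/r)$ lies in the graph of the operator, and similarly for $y$. Apply (3) with parameter $s$ to obtain (9), and with parameter $r/2$ to obtain (10). □

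By (9), $S_sx$ is bounded and Lipschitz in $s$, uniformly for $x$ in a bounded subset of $C$ and $s$ in a compact subinterval of $(0,\infty)$.

**Lemma 3** (see [13, 14]). *Let $E$ be reflexive and strictly convex, with a uniformly Gâteaux differentiable norm. Let $T:C\to C$ be nonexpansive with $F(T)\ne\emptyset$. For $u\in C$, the solution of $z_t=tu+(1-t)Tz_t$ converges strongly, as $t\downarrow0$, to a point $Qu$. The mapping $Q$ is nonexpansive, and $Qu$ is the unique point of $F(T)$ satisfying $\langle u-Qu,J(z-Qu)\rangle\le0$ for all $z\in F(T)$.*

This result is often stated with a fixed point property in place of strict convexity. That property is used only to find a fixed point in a nonempty $T$-invariant weakly compact convex set. Here the unique point of that set nearest to a given fixed point of $T$ is itself fixed.

**Lemma 4** (cf. [4, 15]). *In the setting of Lemma 3, let $f\in\Sigma_C$. There is a unique $x^*\in F(T)$ such that*
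$$\langle f(x^*)-x^*,J(z-x^*)\rangle\le0\qquad(z\in F(T)). \tag{11}$$
*Moreover, $\limsup_n\langle f(x^*)-x^*,J(u_n-x^*)\rangle\le0$ for every bounded sequence $\{u_n\}\subset C$ with $u_n-Tu_n\to0$.*

*Proof.* Condition (11) says that $x^*$ is the fixed point of the contraction $Qf$. Take $u=f(x^*)$ in Lemma 3, so that $z_t\to x^*$. Pairing $z_t-u_n=t(u-u_n)+(1-t)(Tz_t-u_n)$ with $J(z_t-u_n)$ gives
$$t\langle u-z_t,J(u_n-z_t)\rangle\le\|Tu_n-u_n\|\,\|z_t-u_n\|.$$
Divide by $t$, let $n\to\infty$, and then let $t\downarrow0$, using the uniform continuity of $J$ recalled above. □

## 2. Main Results

In this section $\lambda\in(0,1)$ is fixed and $\nu=\min\{\lambda,1-\lambda\}$. We write
$$\tau_n=r_n-r,\qquad v_n=S_{r_n}x_n,\qquad c=1-\alpha,$$
where $\alpha<1$ is a Lipschitz constant of $f$. Let $W_n:C\to C$ be the mapping that sends $x_n$ to $x_{n+1}$ in (5). Then $\alpha_n+\beta_n\le2\gamma_n$ and
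$$\|W_nx-W_ny\|\le(1-c\alpha_n)(1-c\beta_n)\|x-y\|\le(1-c\gamma_n)\|x-y\|. \tag{12}$$

Although $\|S_sy-S_ry\|$ can have order $|s-r|$, a change of step has a smaller effect on the distance to a fixed point of $S_r$.

**Lemma 5.** *Let $A,B$ be admissible on $C$, let $x^*\in F(S_r)$, and put $w^*=(J_r^Bx^*-J_r^Ax^*)/r$. For $y\in C$ and $s,\varepsilon>0$,*
$$\|S_sy-x^*\|\le\max\{\|y-x^*\|,\varepsilon\}+\varepsilon\rho\Big(\frac{s-r}{\varepsilon}w^*\Big). \tag{13}$$

*Proof.* Since $x^*=S_rx^*$, we have
$$x^*-J_r^Ax^*=\lambda rw^*,\qquad x^*-J_r^Bx^*=-(1-\lambda)rw^*.$$
Put $z=y-x^*$ and $w=(s-r)w^*$. By (9),
$$\|S_sy-x^*\|\le(1-\lambda)\|z-\lambda w\|+\lambda\|z+(1-\lambda)w\|.$$
For $|t|\le1$, convexity gives $\|z+tw\|\le\frac{1+t}{2}\|z+w\|+\frac{1-t}{2}\|z-w\|$. The values $t=-\lambda$ and $t=1-\lambda$ have weighted mean zero. Hence
$$\|S_sy-x^*\|\le N(z):=\tfrac12(\|z+w\|+\|z-w\|).$$
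Write $z=\|z\|e$ with $\|e\|=1$, and let $m=\max\{\|z\|,\varepsilon\}$. The function $t\mapsto N(te)$ is even and convex, so
$$N(z)\le N(me)\le m+m\rho(w/m)\le m+\varepsilon\rho(w/\varepsilon).$$
The last inequality uses the convexity of $\rho$ and $\rho(0)=0$. □

**Theorem 6.** *Let $E$ be reflexive and strictly convex, with a uniformly Gâteaux differentiable norm. Assume (C1) and (C2), and assume either (C3) or that $E$ is uniformly convex. Let $A,B$ be admissible on $C$ with $F(S_r)\ne\emptyset$, and let $f\in\Sigma_C$. Let $x^*$ solve (11) for $T=S_r$, and define $w^*$ as in Lemma 5. If*
$$\lim_{j\to\infty}\sum_{n\in I_j}\rho(t\tau_nw^*)=0\qquad\text{for every }t>0, \tag{14}$$
*then (5) converges strongly to $x^*$ for every $x_0\in C$.*

*Proof.* Fix $\varepsilon>0$ and put
$$m_n=\max\{\|x_n-x^*\|,\varepsilon\},\qquad a_n=\varepsilon\rho(\tau_nw^*/\varepsilon).$$
The block sums of $a_n$ tend to zero, and Lemma 5 gives
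$$\|\alpha_n(f(x_n)-f(x^*))+(1-\alpha_n)(v_n-x^*)\|\le(1-c\alpha_n)m_n+a_n. \tag{15}$$

*Step 1. The sequence $\{x_n\}$ is bounded.* Let $D=\|f(x^*)-x^*\|$. By (5) and (15),
$$\|y_n-x^*\|\le(1-c\alpha_n)m_n+a_n+\alpha_nD,$$
$$\|x_{n+1}-x^*\|\le(1-c\beta_n)\|y_n-x^*\|+\beta_nD.$$
Consequently
$$m_{n+1}-\varepsilon\le(1-c\gamma_n)(m_n-\varepsilon)+a_n+2D\gamma_n,$$
and Lemma 1 gives boundedness. It then follows from (C1), (C2) and (9) that
$$x_{n+1}-y_n\to0,\qquad x_{n+1}-S_rx_n\to0. \tag{16}$$

*Step 2. We have $x_n-S_rx_n\to0$.* Suppose first that (C3) holds. By (12), (9) and Step 1, there is a constant $M$ such that
$$\begin{aligned}\|x_{n+2}-x_{n+1}\|&\le\|W_nx_{n+1}-W_nx_n\|+\|W_{n+1}x_{n+1}-W_nx_{n+1}\|\\&\le(1-c\gamma_n)\|x_{n+1}-x_n\|\\&\quad+M(|\alpha_{n+1}-\alpha_n|+|\beta_{n+1}-\beta_n|+|r_{n+1}-r_n|).\end{aligned}$$
Lemma 1 and (16) prove the claim.

Suppose instead that $E$ is uniformly convex, with modulus of convexity $\delta_E$. We use the strong nonexpansiveness argument of Bruck and Reich [16]. Choose $R>\sup_n\|x_n-x^*\|$ and $0<\kappa<R$. Let $x\in C$ satisfy $\|x-x^*\|\le R$ and $\|x-S_rx\|\ge\kappa$. Put
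$$z=x-x^*,\qquad z_A=J_r^Ax-J_r^Ax^*,\qquad z_B=J_r^Bx-J_r^Bx^*.$$
Since $x-S_rx=(1-\lambda)(z-z_A)+\lambda(z-z_B)$, one of the two differences, say $z-z_A$, has norm at least $\kappa$. Both $z_A$ and $z_B$ have norm at most $\|z\|$. Thus $\|z\|\ge\kappa/2$, and (10) gives $\|z_A\|\le(1-\delta_E(\kappa/R))\|z\|$. Therefore
$$\|S_rx-x^*\|\le\|x-x^*\|-\delta,\qquad\delta=\tfrac12\nu\kappa\,\delta_E(\kappa/R)>0.$$
Fix an integer $l>R/\delta$. The numbers $\|S_r^ix_n-S_r^{i+1}x_n\|$ are nonincreasing in $i$, so the last estimate forces $\|S_r^lx_n-S_r^{l+1}x_n\|<\kappa$ for all $n$. By (16), $x_{n+l}-S_r^lx_n\to0$. Hence $\limsup\|x_n-S_rx_n\|\le\kappa$, and $\kappa$ is arbitrarily small.

*Step 3. The sequence converges to $x^*$.* By Step 2 and (16), Lemma 4 applies to both $\{y_n\}$ and $\{x_{n+1}\}$. Thus
$$\omega_n:=\max\{0,\ \langle f(x^*)-x^*,J(y_n-x^*)\rangle,\ \langle f(x^*)-x^*,J(x_{n+1}-x^*)\rangle\}\to0.$$
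From (1) and (15), with $M'=\sup_n(2m_n+a_n)$, we obtain
$$\|y_n-x^*\|^2\le(1-c\alpha_n)m_n^2+M'a_n+2\alpha_n\omega_n,$$
$$\|x_{n+1}-x^*\|^2\le(1-c\beta_n)\|y_n-x^*\|^2+2\beta_n\omega_n.$$
It follows that
$$m_{n+1}^2-\varepsilon^2\le(1-c\gamma_n)(m_n^2-\varepsilon^2)+M'a_n+4\gamma_n\omega_n.$$
Lemma 1 yields $\limsup\|x_n-x^*\|\le\varepsilon$. Since $\varepsilon$ was arbitrary, the proof is complete. □

*Remark 7.* If $A$ and $B$ have a common zero, then $x^*$ is one. In that case $w^*=0$ and (14) holds automatically, so Theorem 6 contains [1, Theorems 7 and 11] for reflexive spaces.

For the converse we need a supply of accretive operators in a normed plane.

**Lemma 8.** *Let $X$ be a smooth, strictly convex normed plane. Let $\phi\in X^*$ have kernel spanned by $v\neq0$, and let $d\in X$ satisfy $\phi(d)>0$ and $\langle d,Jv\rangle=0$. Then $\phi(z)\langle d,Jz\rangle>0$ whenever $\phi(z)\ne0$. Consequently $z\mapsto\psi(\phi(z))d$ is accretive for every nondecreasing $\psi:\mathbb R\to\mathbb R$.*

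*Proof.* Write $z=av+td$, where $t=\phi(z)/\phi(d)\neq0$. The relation $\langle d,Jv\rangle=0$ and strict convexity give $\|z\|>\|av\|$. Hence
$$t\langle d,Jz\rangle=\|z\|^2-\langle av,Jz\rangle>0.$$
Applying this to $z-z'$ shows that $(\psi(\phi(z))-\psi(\phi(z')))\langle d,J(z-z')\rangle\ge0$. □

**Theorem 9.** *Assume (C1) and (C2). Let $\Pi$ be a linear projection of norm one from $E$ onto a smooth, strictly convex plane $X$. Let $e,w\in X$ satisfy $w\ne0$ and $\|e+tw\|\ge\|e\|=1$ for all real $t$. Suppose that*
$$\limsup_{j\to\infty}\sum_{n\in I_j}\rho_e(\tau_nw)>0. \tag{17}$$
*Then for every $f\in\Sigma_E$ there are $m$-accretive operators $A,B$, whose common domain is a translate of $X$, such that:*

(i) *each of $A$ and $B$ has a zero, and $F(S_s)\ne\emptyset$ for every $s>0$;*

(ii) *for every $x_0\in E$, the sequence (5) is bounded and does not converge weakly.*

*If $E=X$, the operators are single valued and continuous. If $E$ is a Hilbert space, they are subdifferentials of proper, lower semicontinuous, coercive convex functions.*

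*Proof.* After a translation we may assume $f(0)=0$. Let $r_-=\inf r_n>0$ and $r_+=\sup r_n$. The vectors $e,w$ form a basis of $X$. Define $\xi,\eta\in E^*$ by $\Pi x=\xi(x)e+\eta(x)w$, and put $\Lambda=\max\{\|\xi\|,\|\eta\|\}$. In this proof $J$ is the duality mapping of $X$.

The function $g(t)=\|e+tw\|-1$ is nonnegative, convex and $\|w\|$-Lipschitz, and it is nondecreasing on $[0,\infty)$. Replacing $w$ by $-w$ if necessary, we obtain from (17) a number $b>0$ with
$$\limsup_{j\to\infty}\sum_{n\in I_j}g(|\tau_n|)>b. \tag{18}$$

*Step 1. We construct a family of pairs, with one switch for each dyadic scale.* For $k\ge1$, let $\sigma_k=2^{-k}$ and let $\ell_k\in X^*$ be the norm-one functional norming $e+\sigma_kw$. Put
$$\phi_k=\eta-\sigma_k\xi,\qquad d_k=\ell_k(e)w-\ell_k(w)e.$$
The kernel of $\phi_k$ in $X$ is spanned by $e+\sigma_kw$. Also $\ell_k(d_k)=0$ and $\phi_k(d_k)=\|e+\sigma_kw\|>0$. Thus Lemma 8 applies to $(\phi_k,d_k)$. Moreover,
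$$\|d_k\|\le2\|w\|,\qquad\ell_k(e)\le1,\qquad\sigma_k\ell_k(w)=\|e+\sigma_kw\|-\ell_k(e)\ge g(\sigma_k). \tag{19}$$
Lemma 8 also applies to $(\eta,w)$, since $\langle w,Je\rangle=0$. Finally, it applies to $(\xi,d)$, where $d\in X$ is chosen with $\xi(d)=1$ and $\langle d,Jw\rangle=0$.

Write $t_+=\max\{t,0\}$ and define continuous nondecreasing functions
$$\psi_k(t)=\min\{\sigma_k,(t-\sigma_k)_+\},\qquad\chi(t)=4\min\{t,0\}+4(t-1)_+.$$
For $\theta=(\theta_k)\in\Theta=\{0,1\}^{\mathbb N}$ and $z\in X$, set
$$P_\theta z=\chi(\eta(z))w+\chi\big(\xi(z)+\tfrac12\big)d+\sum_{k\ge1}\theta_k\psi_k(\phi_k(z))d_k. \tag{20}$$
The series converges uniformly. Hence $P_\theta$ is continuous and accretive on $X$, and therefore $m$-accretive there [17]. Since $P_\theta0=0$, the mapping
$$R_s=(I+sP_\theta)^{-1}\Pi:E\to X$$
is nonexpansive and fixes $0$.

Let $K=6(1+4r_+)/\nu$, $u_A=\lambda Kw$ and $u_B=-(1-\lambda)Kw$. On the domain $X$ define
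$$Az=P_\theta(z+ru_A)+u_A+\ker\Pi,\qquad Bz=P_\theta(z+ru_B)+u_B+\ker\Pi. \tag{21}$$
These operators satisfy (3) because $\|\Pi\|=1$. Solving the resolvent equation gives $J_s^Ax=R_s(x-(s-r)u_A)-ru_A$ for every $x\in E$, and likewise for $B$. Thus both are $m$-accretive. As $(1-\lambda)u_A+\lambda u_B=0$,
$$S_sx=(1-\lambda)R_s(x-(s-r)u_A)+\lambda R_s(x-(s-r)u_B). \tag{22}$$

*Step 2. Assertion (i) holds and the iterates are bounded, for every $\theta$.* The mapping $P_\theta$ differs by a bounded mapping from $Lz=4\eta(z)w+4\xi(z)d$. By Lemma 8, $\langle Lz,Jz\rangle>0$ for $z\ne0$. Compactness of the unit sphere of $X$ gives $\mu,M>0$ such that
$$\langle P_\theta z,Jz\rangle\ge\mu\|z\|^2-M\|z\|,\qquad\text{and hence}\qquad\|R_sx\|\le\frac{\|x\|+sM}{1+s\mu}. \tag{23}$$
Each of $J_r^A$, $J_r^B$ and $S_s$ therefore maps every sufficiently large ball centered at $0$ into its intersection with $X$. Brouwer's theorem gives (i). The radius can be chosen uniformly for $s\in[r_-,r_+]$, and $f$ preserves these balls. Hence $\{x_n\}$ is bounded.

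We also record a consequence of (5) and $f(0)=0$:
$$\|x\|\le\varepsilon,\ \|S_{r_n}x\|\le\varepsilon\quad\Longrightarrow\quad\|W_nx-S_{r_n}x\|\le4\varepsilon\gamma_n. \tag{24}$$

*Step 3. If $\theta_k=0$ for all large $k$, then $x_n\to0$.* In this case there is $t_0>0$ such that $P_\theta(tw)=0$ for $0\le t\le t_0$. Fix $0<t<t_0$. By (22), $S_{r_n}(tw)=tw$ for large $n$. Thus (12) and (24) give
$$\|x_{n+1}-tw\|\le(1-c\gamma_n)\|x_n-tw\|+4t\|w\|\gamma_n.$$
It follows that $\limsup\|x_n-tw\|\le4t\|w\|/c$. Now let $t\downarrow0$.

*Step 4. There is $\varepsilon>0$ such that $\limsup\|x_n\|\ge\varepsilon$ whenever $\theta_k=1$ for all large $k$.* Suppose that $\theta_k=1$ for $k\ge k_1$. We first examine $z=R_sx$ for $\|x\|\le1/(2\Lambda)$. Then $|\xi(z)|,|\eta(z)|\le\frac12$, so the second term of (20) vanishes. Applying $\xi$ to $\Pi x=z+sP_\theta z$ yields
$$\xi(z)=\xi(x)+s\sum_k\theta_k\psi_k(\phi_k(z))\ell_k(w)\ge\xi(x), \tag{25}$$
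where each summand is nonnegative by (19).

If $\psi_k(\phi_k(z))\ne0$, then $\sigma_k<2\eta(z)$. Hence $\sum_k\psi_k(\phi_k(z))\le4\eta(z)_+$. Together with (19) and the definition of $\chi$, this gives $\eta(P_\theta z)\le4\eta(z)$ for either sign of $\eta(z)$. Therefore
$$\eta(z)\ge\frac{\eta(x)}{1+4s}. \tag{26}$$

Next we claim that
$$0<t\le\sigma_{k_1},\quad\eta(x)\ge6(1+4s)t\quad\Longrightarrow\quad\xi(z)\ge\xi(x)+sg(t). \tag{27}$$
Indeed, choose $k\ge k_1$ with $t\le\sigma_k<2t$. By (26), $\eta(z)\ge3\sigma_k$. Thus $\phi_k(z)\ge2\sigma_k$ and $\psi_k(\phi_k(z))=\sigma_k$. Now (25) and (19) prove (27).

Let $0<\varepsilon\le1/(2\Lambda)$, and suppose that $\limsup\|x_n\|<\varepsilon$. For large $n$, the points
$$x_n,\qquad x_n-\tau_nu_A,\qquad x_n-\tau_nu_B,\qquad v_n$$
all have norm at most $\varepsilon$, and $|\tau_n|\le\sigma_{k_1}$. Put
$$\zeta_n=(-\eta(x_n))_+,\qquad t_n=(|\tau_n|-\zeta_n)_+.$$
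The two shifted points have weighted mean $x_n$. Hence (22) and (26) give $\eta(v_n)\ge\eta(x_n)/(1+4r_n)$. By (24),
$$\zeta_{n+1}\le\frac{\zeta_n}{1+4r_-}+4\Lambda\varepsilon\gamma_n. \tag{28}$$

Both shifted points have $\xi$-coordinate $\xi(x_n)$. If $t_n>0$, one of them has $\eta$-coordinate at least
$$\nu K|\tau_n|-\zeta_n\ge\nu Kt_n=6(1+4r_+)t_n.$$
Apply (27) to that point and (25) to the other. This gives $\xi(v_n)\ge\xi(x_n)+\nu r_-g(t_n)$, which also holds when $t_n=0$ by (25). Since $g(t_n)\ge g(|\tau_n|)-\|w\|\zeta_n$, we obtain from (24)
$$\nu r_-g(|\tau_n|)\le\xi(x_{n+1})-\xi(x_n)+\nu r_-\|w\|\zeta_n+4\Lambda\varepsilon\gamma_n. \tag{29}$$

Sum (28) over a late block, using (6) and $0\le\zeta_n\le\Lambda\varepsilon$. The result is
$$\sum_{n\in I_j}\zeta_n\le M_1\varepsilon,\qquad M_1=\frac{9\Lambda(1+4r_-)}{4r_-}.$$
Summing (29) now gives
$$\sum_{n\in I_j}g(|\tau_n|)\le M_2\varepsilon,\qquad M_2=\|w\|M_1+\frac{10\Lambda}{\nu r_-}.$$
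For $\varepsilon=\min\{1/(2\Lambda),\,b/M_2\}$ this contradicts (18). This value of $\varepsilon$ does not depend on $\theta$.

*Step 5. Some $\theta$ gives divergence.* Give $\Theta$ the product topology and take $x_0=0$. We have
$$\sup_z\|P_\theta z-P_{\theta'}z\|\le2\|w\|\sum_k\sigma_k|\theta_k-\theta_k'|.$$
By (3), the corresponding mappings $R_s$ differ by at most $s$ times this quantity. Thus each $x_n$ depends continuously on $\theta$. For $N\ge1$, the sets
$$\{\theta:\|x_n\|<1/N\text{ for some }n\ge N\},\qquad\{\theta:\|x_n\|>\varepsilon/2\text{ for some }n\ge N\}$$
are open. They are dense by Steps 3 and 4, respectively. Baire's theorem supplies a $\theta$ belonging to all of them, and for this $\theta$
$$\liminf\|x_n\|=0<\limsup\|x_n\|.$$
By (12), changing $x_0$ changes the iterates by a null sequence. Finally, $x_{n+1}-v_n\to0$ and $v_n$ lies in the plane $X$, so weak convergence would imply strong convergence. This proves (ii).

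If $E=X$, then (21) defines continuous mappings. If $E$ is a Hilbert space, each functional $\phi$ in Lemma 8 is a positive multiple of $\langle\cdot,d\rangle$. Every term of (20), and hence $P_\theta$, is then the gradient of a convex $C^1$ function on $X$. Since $\ker\Pi=X^\perp$, the operators (21) are subdifferentials of convex $C^1$ functions on $X$ extended by $+\infty$. These functions are coercive by (23). □

We can now answer the question of Section 1.

**Theorem 10.** *Assume (C1)–(C3). The following are equivalent.*

(a) *In every reflexive, strictly convex space with a uniformly Gâteaux differentiable norm, (5) converges strongly for every $C$, every pair admissible on $C$ with $F(S_r)\ne\emptyset$, every $f\in\Sigma_C$ and every $x_0\in C$.*

(b) $\sup_j\sum_{n\in I_j}|r_n-r|<\infty$.

*If (b) holds, the limit solves (11) for $T=S_r$. If (b) fails, there is a counterexample with continuous operators and bounded iterates in a two-dimensional space.*

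*Proof.* For each $w$, uniform Gâteaux differentiability gives $\rho(\tau_nw)\le\varepsilon_n|\tau_n|$ with $\varepsilon_n\to0$. Thus (b) implies (14), and Theorem 6 applies.

Suppose that (b) fails. Choose $j_1<j_2<\cdots$ with $\sum_{n\in I_{j_i}}|\tau_n|>2^i$. Each block is finite, so we can choose $p_i>1$ close enough to $1$ that
$$\sum_{n\in I_{j_i}}\big((1+|\tau_n|^{p_i})^{1/p_i}-1\big)>2^i.$$
Equip $\mathbb R^2$ with the norm
$$\|z\|=\sum_{i\ge1}2^{-i}\|z\|_{p_i}.$$
It is strictly convex. It is also smooth, because the series of gradients converges uniformly on $\mathbb R^2\setminus\{0\}$. For $e=(1,0)$ and $w=(0,1)$ we have $\|e+tw\|\ge\|e\|=1$ and
$$\sum_{n\in I_{j_i}}\rho_e(\tau_nw)>1\qquad(i\ge1).$$
Theorem 9, with $E=X=\mathbb R^2$, gives the counterexample. □

In $L^p$, neither (C2) nor (C3) has to be assumed.

**Theorem 11.** *Let $E$ be an $L^p$ space of dimension at least two, where $1<p<\infty$, and put $q=\min\{p,2\}$. Assume (C1) and $0<\inf r_n\le\sup r_n<\infty$. Let $\mathcal P$ be the class of pairs of $m$-accretive operators in $E$ with $F(S_s)\ne\emptyset$ for every $s>0$. The following are equivalent.*

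(a) *For every $f\in\Sigma_E$, every $x_0\in E$ and every pair in $\mathcal P$, the sequence (5) converges strongly.*

(b) *There are $f\in\Sigma_E$ and $x_0\in E$ such that (5) converges weakly for every pair in $\mathcal P$.*

(c) *There is $r>0$ such that $\sum_{n\in I_j}|r_n-r|^q\to0$.*

*If (c) holds, then (5) converges strongly to the solution of (11) for $T=S_r$ whenever $A,B$ are admissible on $C$, $F(S_r)\ne\emptyset$, $f\in\Sigma_C$ and $x_0\in C$.*

*Proof.* The space $E$ is uniformly convex and uniformly smooth, and $\rho(w)\le M_p\|w\|^q$ for a constant $M_p$ [18, Section 1.e]. Condition (c) therefore implies (C2) and (14). Theorem 6 gives the final assertion and (a). Clearly (a) implies (b).

Assume (b). We first show that $\{r_n\}$ converges. Take $Az=z$ and $Bz=2(z-a)$, with $a\ne0$. Then
$$S_sx=\frac{1-\lambda}{1+s}x+\frac{\lambda}{1+2s}(x+2sa),\qquad F(S_s)=\Big\{\frac{2\lambda(1+s)}{1+\lambda+2s}\,a\Big\}.$$
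This pair belongs to $\mathcal P$, and different values of $s$ give different fixed points. Since $x_{n+1}-S_{r_n}x_n\to0$, the weak limit of $\{x_n\}$ belongs to $F(S_s)$ for every cluster point $s$ of $\{r_n\}$. Hence $r_n\to r$ for some $r>0$.

Choose disjointly supported unit vectors $e_1,e_2\in E$. Their span $X$ is smooth and strictly convex. By Hölder's inequality, the projection
$$\Pi x=\langle x,Je_1\rangle e_1+\langle x,Je_2\rangle e_2$$
has norm one. We claim that there are $e,w\in X$ with $\|e\|=1$ and
$$\|e+tw\|\ge(1+|t|^q)^{1/q}\qquad(t\in\mathbb R). \tag{30}$$
For $p<2$, take $e=e_1$ and $w=e_2$. For $q=2$, such vectors exist in every normed plane. Indeed, choose a Euclidean norm $|\cdot|\le\|\cdot\|$ with equality at some unit vector $e$, and let $w$ be a Euclidean unit vector orthogonal to $e$.

By (30), $\rho_e(\tau_nw)\ge|\tau_n|^q/(2q)$ for large $n$. If (c) failed, (17) would hold, and Theorem 9 would contradict (b). □

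**Corollary 12.** *Assume (C1) and (C2). Let $E$ be uniformly convex, of dimension at least two, and suppose that $\rho(w)\le M\|w\|^2$ for some $M$ and all $w$. Then (5) converges strongly for all choices of $C$, $f$, $x_0$ and admissible pairs with $F(S_r)\ne\emptyset$ if and only if $\sum_{n\in I_j}(r_n-r)^2\to0$.*

*Proof.* The space is uniformly smooth, so Theorem 6 gives sufficiency. For necessity, take any two-dimensional subspace $X$ and vectors satisfying (30) with $q=2$. Apply Theorem 9 in the space $X$. The resulting pair is admissible on $C=X$. □

*Example 13.* Let $h,k$ be proper, lower semicontinuous convex functions on a Hilbert space of dimension at least two, and take $A=\partial h$ and $B=\partial k$. Write
$$h_r(x)=\min_y\Big\{h(y)+\frac{\|x-y\|^2}{2r}\Big\},$$
and define $k_r$ similarly. Then $I-S_r=r\nabla((1-\lambda)h_r+\lambda k_r)$. Thus $F(S_r)$ is the set of minimizers of $(1-\lambda)h_r+\lambda k_r$, a compromise between the two objectives. Under (C1) and (C2), Theorems 9 and 11 show that (5) converges for all $h,k$ for which this set is nonempty exactly when $\sum_{n\in I_j}(r_n-r)^2\to0$.

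For explicit parameters, take
$$\alpha_n=\beta_n=(n+2)^{-a},\qquad r_n=r+(n+2)^{-b},\qquad0<a\le1,\quad b>0.$$
Conditions (C1)–(C3) hold for all these exponents. By (6), our results give the following ranges.

| Setting | Convergence for all pairs with $F(S_r)\neq\emptyset$ |
|---|---|
| All spaces of Theorem 10 | if and only if $b\ge a$ |
| $L^p$, $1<p<2$, dimension at least two | if and only if $b>a/p$ |
| $L^p$, $2\le p<\infty$, dimension at least two | if and only if $b>a/2$ |

In particular, for $a=1$ and $b=1/2$, each contraction of the Euclidean plane admits two coercive convex $C^1$ functions for which (5) is bounded and divergent. This happens although the parameters are monotone and satisfy all the conditions of [1, Theorem 7].

*Remark 14.* We close by comparing these results with earlier ones.

(1) Treating $S_{r_n}-S_r$ as an error, as in [8], requires the block sums of $|r_n-r|$ to tend to zero. Theorem 10 shows that boundedness suffices and cannot be weakened in that class of spaces. The parameters $\alpha_n=\beta_n=1/n$ and $r_n=rn/(n+1)$ of [1, Example 9] lie on this boundary: their block sums are bounded but do not tend to zero.

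(2) In $L^p$, Theorem 11 replaces the first power of $|r_n-r|$ by the power $\min\{p,2\}$. It decides each parameter sequence satisfying its hypotheses, and no choice of the contraction $f$ relaxes the criterion.

(3) For a general individual space, Theorem 6 uses the uniform modulus $\rho$, whereas Theorem 9 uses a pointwise modulus $\rho_e$. We claim exact criteria only in the settings of Theorems 10 and 11 and Corollary 12.
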